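# Curating Always-Loaded Context: A Short Proof of the Regret Bound under an Edit Cap

Claude

*Autonomous unpublished manuscript*

## Abstract

Liu, Yang and Zhao (2026) study a curator who must learn which instructions belong in an agent's context file while making at most $m$ edits per epoch. Their main theorem bounds the regret of an explore-then-commit policy. We give a shorter proof for the same policy and estimator, under the same model. One Lipschitz estimate bounds the loss at commitment by a multiple of the largest sampling error, on every outcome. One tail bound controls the mean of that error, even though the sample sizes are random. The proof needs no lower bound on the sample sizes, no good event and no failure case. It also gives a stronger theorem: the minimum exploration length and the $\ln T$ disappear. We add short proofs of the matching lower bound and of the two-sighting admission rule.

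## 1 INTRODUCTION

Suppose that a maintainer has 200 candidate rules for a repository's `AGENTS.md` and time to approve four edits a week. If only one rule helps, reaching it takes about 25 weeks on average. If several help, there is a second difficulty. Rules compete for the agent's attention, so a rule tested in a small batch will behave differently in the final file.

Liu, Yang and Zhao (2026), henceforth LYZ, quantify both difficulties. Their policy ETC-$m$ tests the candidates in batches, corrects the measurements for dilution, and commits to the file that looks best. Their main theorem (Theorem 2, with full form Theorem C.12) bounds its regret by an edit-cap term plus a learning term. Their Theorem 3 shows that no policy avoids the edit-cap term.

Compliance with a rule is observed only when the rule is relevant, so the number of observations is random. LYZ therefore build a good event from three conditions: enough relevant sessions, accurate compliance rates, and accurate gains. On this event they derive error bounds for batch loads, item loads and item values, and combine them in a further lemma. The complement of the event is charged separately.

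We show that the number of observations need not be controlled. An average of $k$ independent samples in $[0,1]$ exceeds its mean by $u$ with probability at most $(1-u^2)^k$. When $k$ is $\mathrm{Bin}(n,p)$, the mean of this bound is exactly $(1-pu^2)^n$. This one inequality covers all the statistics the policy uses. The correction for dilution multiplies an instruction's two statistics by the same scalar, so a single triangle inequality in the plane handles both.

**Contributions.** (i) A proof of the main theorem of LYZ from two short lemmas, one probabilistic and one deterministic (Theorem 2). (ii) From the same proof, a bound that holds for every exploration length and has a learning term of order $T^{2/3}$, without $\ln T$. (iii) A pathwise version of the proof of their lower bound (Theorem 3). (iv) A condensed proof of their admission theorem, without its three auxiliary lemmas (Theorem 1).

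Section 2 recalls the model, Section 3 states the theorems with the numbering of LYZ, and Section 4 attributes the ingredients. Appendix A contains the proofs. No result of LYZ is assumed, and the only concentration result we quote is Hoeffding's inequality.

## 2 MODEL

The model, the policy and the constants are those of LYZ.

**Primitives.** A *file* is a subset $S$ of the pool $[N]$. Instruction $i$ costs $c_i\ge c_{\min}>0$ tokens and is relevant in a session with probability $p_i$. If it is loaded and relevant, it is followed with probability $q_i(S)$, and it then has mean gain $r_i$, of either sign. Put $w_i=p_ir_i$. At token price $\kappa>0$, the value, cost and total compliance of $S$ are
$$
R(S)=\sum_{i\in S}w_iq_i(S)-\kappa C(S),\qquad C(S)=\sum_{i\in S}c_i,\qquad Q(S)=\sum_{i\in S}q_i(S).
$$
A file is *feasible* if $C(S)\le B$. Let $S^\star$ be a feasible file of largest value, and let $\Delta_{\max}=\max_{C(S)\le B}[R(S^\star)-R(S)]$.

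**Shared dilution.** Each instruction has parameters $\theta_i,a_i>0$, and
$$
q_i(S)=\theta_i\,g(A(S)),\qquad A(S)=\sum_{l\in S}a_l. \tag{1}
$$
The known curve $g:[0,\infty)\to(0,1]$ is nonincreasing, with $g(0)=1$ and $\theta_ig(a_i)<1$ for all $i$. Write $G(x)=xg(x)$ and $\bar G=\sup G$.

**The size bound.** We will use the following observation of LYZ (their Proposition 1). Let $\bar w=\max(0,\sup_iw_i)$. If $R(S)\ge0$ and $Q(S)\le\bar Q$, then
$$
\kappa c_{\min}|S|\le\kappa C(S)\le\sum_{i\in S}w_iq_i(S)\le\bar w\bar Q. \tag{2}
$$
The first condition holds for $S^\star$, because the empty file is feasible and has value zero.

## 3 LEARNING WITH CENSORED FEEDBACK

### 3.1 Setup

Let $S_t$ be the file loaded in session $t$.

**Assumption 1 (Censored feedback with magnitudes).** Given $S_t$, the draws of session $t$ are independent across instructions and independent of the past.

- A loaded instruction $i$ has three independent draws: relevance $\xi_{i,t}\sim\mathrm{Bern}(p_i)$ with $p_i\ge p_{\min}>0$, compliance $F_{i,t}\sim\mathrm{Bern}(q_i(S_t))$, and a gain $X_{i,t}\in[-1,1]$ from a fixed law with mean $r_i$. The curator sees $\xi_{i,t}$, and sees $F_{i,t}$ if $\xi_{i,t}=1$. If $\xi_{i,t}F_{i,t}=1$, it also sees $X_{i,t}$ and a flag that only a harmful outcome can raise.
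- An absent instruction $i$ produces only a *sighting*, with probability $\delta_ip_i$, where $\delta_i\in(0,1]$.

In particular, $|w_i|\le1$.

### 3.2 Admission

This subsection uses sightings alone. A candidate is sighted independently in each session, at rate $\pi$ if it is real and $\varepsilon$ if it is spurious. Let $\tau_k$ be the first session at which the last $W$ sessions contain $k$ sightings. Admitting at $\tau_k$ has loss
$$
\mathcal L(k)=\Lambda_F\,\mathrm{Pr}_\varepsilon(\tau_k\le T)+c_D\,\mathbb E_\pi\tau_k .
$$
Put $x=\varepsilon W$, $x_T=\varepsilon T$, $\psi_W=1-(1-\pi)^{W-1}$ and $\omega=c_D/(\pi\Lambda_Fx_T)$.

**Theorem 1 (Two sightings).** *Let $\pi,\varepsilon\in(0,1]$, $W\ge2$, $T\ge1$ and $\Lambda_F,c_D>0$. If*
$$
x<\omega(2-1/\psi_W)\qquad\text{and}\qquad\omega/\psi_W<1-x_T/2-x,
$$
*then $\mathcal L(2)<\mathcal L(k)$ for every positive integer $k\ne2$.*

### 3.3 Regret under an edit cap

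Starting from the empty file, a policy may make $m$ additions or removals in each epoch of $L$ sessions. It must keep the file feasible. Its regret is
$$
\mathrm{Reg}_T=\sum_{t\le T}\big(R(S^\star)-\mathbb ER(S_t)\big).
$$
For the upper bound, let $m\ge2$ and $B\ge c_{\max}=\max_ic_i$, and put
$$
s=\min(\lfloor m/2\rfloor,\lfloor B/c_{\max}\rfloor),\qquad J=\lceil N/s\rceil .
$$

**Assumption 2 (Tied loads).** Compliance follows (1) with $\theta_i=\lambda a_i$ and $a_i\le a_{\max}$, where $\lambda$ and $a_{\max}$ are known. The curve $g$ is continuously differentiable, and $\gamma_s=\min_{[0,x_s]}G'>0$ for $x_s=sa_{\max}$.

Under this assumption $Q(S)=\lambda G(A(S))$. Define
$$
\varphi(v)=\frac1{g\big(G^{-1}(\mathrm{clip}_{[0,G(x_s)]}(v/\lambda))\big)},
$$
where $G^{-1}$ inverts $G$ on $[0,x_s]$, and $\mathrm{clip}$ sends a number to the nearest point of the interval. The function $\varphi$ undoes dilution:
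$$
\varphi(Q(S))=1/g(A(S))\qquad\text{whenever }|S|\le s. \tag{3}
$$

**The policy.** ETC-$m$ commits to a file in $\mathcal S'=\{S:C(S)\le B'\}$. LYZ take $B'=B$ in their main text and $B'=\min(B,\lambda\bar G/\kappa)$ in their appendix. We allow either. In both cases $S^\star\in\mathcal S'$, by (2) with $\bar Q=\lambda\bar G$ and $\bar w\le1$. Given an exploration length $n_0$, the policy has three phases.

1. *Explore.* Split $[N]$ into batches $\mathcal J_1,\dots,\mathcal J_J$ of size at most $s$. Play each in turn for $n=L\lceil n_0/L\rceil$ sessions.
2. *Estimate.* For $i\in\mathcal J_j$, let $\hat y_i$ be the average of $\xi_{i,t}F_{i,t}X_{i,t}$ over the $n$ sessions of its batch. Let $\hat q_i$ be the average of $F_{i,t}$ over those with $\xi_{i,t}=1$, or any number in $[0,1]$ if there are none. With $\hat Q_j=\sum_{l\in\mathcal J_j}\hat q_l$, set
$$
\hat a_i=\mathrm{clip}_{[0,a_{\max}]}\big(\varphi(\hat Q_j)\,\hat q_i/\lambda\big),\qquad\hat\beta_i=\varphi(\hat Q_j)\,\hat y_i .
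$$
3. *Commit.* With $\hat A(S)=\sum_{i\in S}\hat a_i$, choose $\hat S\in\mathcal S'$ to maximize
$$
\hat R(S)=g(\hat A(S))\sum_{i\in S}\hat\beta_i-\kappa C(S).
$$
Move to $\hat S$ at $m$ edits per epoch, removing before adding, and then keep it.

**Constants.** Let $n_B=\max_{S\in\mathcal S'}|S|$, $g_s=g(x_s)$ and $L_{1/g}=\max_{[0,x_s]}|g'|/g^2$. Let $K_g\ge0$ be the least constant such that $v\,|g(v)-g(v')|\le K_g|v-v'|$ for all $v,v'\in[0,n_Ba_{\max}]$. Put
$$
H=\frac{K_g+2}{g_s}+\frac{(K_g+1)\,L_{1/g}\,s}{\lambda\gamma_s}.
$$

**Theorem 2 (Regret of ETC-$m$).** *Suppose that Assumptions 1 and 2 hold, $m\ge2$ and $B\ge c_{\max}$. For all $n_0,T\ge1$, ETC-$m$ respects the budget and the edit cap, and*
$$
\mathrm{Reg}_T\le\Delta_{\max}L\Big(J+\Big\lceil\frac{s+n_B}{m}\Big\rceil\Big)+\Delta_{\max}Jn_0+2n_BTH\sqrt{\frac{\ln(4eN)}{n_0p_{\min}}}. \tag{4}
$$

The full theorem of LYZ is (4) with $\ln(6NT)$ in place of $\ln(4eN)$, an additional term $\Delta_{\max}$, and the hypothesis $n_0\ge8\ln(6NT)/p_{\min}$. Theorem 2 implies it: $4eN<6NT$ when $T\ge2$, and $\mathrm{Reg}_1\le\Delta_{\max}$.

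To tune the policy when $\Delta_{\max}>0$, let $C_1=2n_BH\sqrt{\ln(4eN)/p_{\min}}$ and $n^*=(C_1T/(2J\Delta_{\max}))^{2/3}$. Take the integer $n_0\in(n^*,n^*+1]$. Since $2^{-2/3}+2^{1/3}<1.9$, the last two terms of (4) sum to at most
$$
1.9\,(J\Delta_{\max})^{1/3}(C_1T)^{2/3}+J\Delta_{\max}.
$$
This is the tuning of LYZ, but $C_1$ no longer depends on $T$. Any known upper bound on $\Delta_{\max}$ may replace it in both the tuning and the bound.

**Theorem 3 (Lower bound).** *Let $N,m\ge1$, $B>0$, $n_m=\lfloor N/m\rfloor$ and $T\ge Ln_m$. There are $N$ instances of (1) and Assumption 1, with common parameters $c\le B$, $p$, $\theta$, $a$, noiseless gains and no harm, such that the following holds.*

*In instance $j$ the optimum is $\{j\}$, every file without $j$ loses at least $\Delta=p\theta g(a)-\kappa c>0$ per session, and $\Delta_{\max}\le\Delta+\kappa B$. Any policy that starts empty and makes at most $m$ additions per epoch has*
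$$
\max_j\mathrm{Reg}_T(j)\ge\frac{\Delta L}{2}(n_m-1).
$$
*For $N\ge4m$ the right side is at least $\Delta LN/(4m)$.*

Suppose that $N\ge4m$, $\kappa B\le\Delta$ and $2\le m\le2B/c_{\max}$. Then $m/3\le s\le m/2$. As $n_B\le N$, the first term of (4) is at most $2\Delta L(4N/m+3)\le10\Delta LN/m$. It therefore matches the lower bound up to a constant factor.

## 4 RELATED WORK

**Context curation.** The closest work is LYZ, which contains the only earlier proofs of these theorems that we know. We keep their count of the sessions before commitment and their ways of splitting an error into two terms. Lemma A.2 merges the deterministic parts of their Lemmas C.10 and C.11 into one estimate, valid on every outcome. Lemma A.1 replaces their three concentration steps. Theorem 3 uses their instances and their comparison with a zero-gain instance. Theorem 1 uses their comparison of the cases $k=1$, $k=2$ and $k\ge3$, and, like their proof, Wald's identity. Counting pairs of sessions replaces their binomial tail estimates.

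**Explore-then-commit.** Analysis on a good event is the textbook method (Slivkins, 2019). For ordinary bandits, Bubeck, Munos and Stoltz (2011, Corollary 3) bound the expected loss after uniform exploration with a logarithm of the number of arms only. Theorem 2 obtains the same dependence under dilution and censoring. Bounding an expected maximum by integrating a union bound is standard. So is fixing the randomness of an algorithm to prove a lower bound (Yao, 1977).

**Concentration.** The bound $(1-u^2)^k$ is not new. It combines Hoeffding (1963) with the two-point case of the inequality of Bretagnolle and Huber (1979), which we verify in one line. Averaging a conditional tail bound over a binomial count is also a familiar device. Our contribution is to use these tools to remove the sample-size analysis from the regret proof.

## 5 CONCLUSION

The regret bound of LYZ follows from a Lipschitz estimate for the value of a file and a tail bound for an average of randomly many samples. Both hold at every sample size, so the proof has no exceptional event and the theorem has no minimum exploration length. Tied loads remain an assumption, and we make no claim that the rate $T^{2/3}$ is optimal among all policies.

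## References

Bretagnolle, J. and Huber, C. (1979). Estimation des densités: risque minimax. *Zeitschrift für Wahrscheinlichkeitstheorie und verwandte Gebiete*, 47:119–137.

Bubeck, S., Munos, R., and Stoltz, G. (2011). Pure exploration in finitely-armed and continuous-armed bandits. *Theoretical Computer Science*, 412:1832–1852. arXiv:0802.2655.

Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30.

Liu, Z., Yang, Y., and Zhao, T. (2026). Curating always-loaded context for LLM agents: A capacitated assortment model with censored feedback. arXiv:2610.11007.

Slivkins, A. (2019). Introduction to multi-armed bandits. arXiv:1904.07272.

Yao, A. C.-C. (1977). Probabilistic computations: Toward a unified measure of complexity. In *18th Annual Symposium on Foundations of Computer Science*, pages 222–227.

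## A PROOFS FOR SECTION 3

The two subsections are independent.

### A.1 Admission

*Proof of Theorem 1.* For a real candidate, let $V_k$ count the sightings up to and including $\tau_k$. The event $\{\tau_k\ge t\}$ is decided before session $t$, so
$$
\mathbb EV_k=\sum_{t\ge1}\pi\,\mathrm{Pr}_\pi(\tau_k\ge t)=\pi\,\mathbb E_\pi\tau_k .
$$
Almost surely $V_1=1$ and $V_k\ge k$. Each sighting after the first comes within $W-1$ sessions of its predecessor with probability $\psi_W$, independently, and $\tau_2$ is the time of the first that does. Hence $\mathbb EV_2=1+1/\psi_W$.

For a spurious candidate, any two given sessions both have sightings with probability $\varepsilon^2$. Bonferroni's inequality gives $\mathrm{Pr}_\varepsilon(\tau_1\le T)\ge x_T-x_T^2/2$. A union bound over the at most $TW$ pairs that share a window gives $\mathrm{Pr}_\varepsilon(\tau_2\le T)\le x_Tx$.

The normalized loss $\ell(k)=\mathcal L(k)/(\Lambda_Fx_T)=\mathrm{Pr}_\varepsilon(\tau_k\le T)/x_T+\omega\,\mathbb EV_k$ therefore satisfies
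$$
\ell(2)\le x+\omega+\omega/\psi_W,\qquad\ell(1)\ge1-x_T/2+\omega,\qquad\ell(k)\ge3\omega\quad(k\ge3).
$$
The hypotheses say that the first of these bounds is strictly below the other two. ∎

### A.2 Regret under an edit cap

We use Theorem 1 of Hoeffding (1963): if $k$ independent variables in $[0,1]$ have mean $\mu$, and $\mu<v<1$, then their average is at least $v$ with probability at most
$$
\Big[\Big(\frac\mu v\Big)^{v}\Big(\frac{1-\mu}{1-v}\Big)^{1-v}\Big]^k. \tag{5}
$$

**Lemma A.1 (Censored averages).** *Take $n$ i.i.d. variables in $[0,1]$ with mean $\mu$. Keep each with probability $p$, independently of the other choices and of the values. Let $\bar Z$ be the average of those kept, or any number in $[0,1]$ if none is kept. Then for every $u>0$,*
$$
\Pr(|\bar Z-\mu|>u)\le2e^{-npu^2}.
$$

*Proof.* By the symmetry $z\mapsto1-z$, it suffices to show $\Pr(\bar Z>v)\le e^{-npu^2}$ for $v=\mu+u$. We may assume $v<1$, since otherwise the event is empty. Bernoulli's inequality states that $(1+z)^\alpha\le1+\alpha z$ for $z\ge-1$ and $0<\alpha<1$. It bounds the bracket in (5):
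$$
\Big(1-\frac uv\Big)^{v}\Big(1+\frac u{1-v}\Big)^{1-v}\le(1-u)(1+u)=1-u^2 .
$$
Condition on which variables are kept, and let $\nu\sim\mathrm{Bin}(n,p)$ be their number. The conditional probability of $\bar Z>v$ is at most $(1-u^2)^\nu$, trivially so when $\nu=0$. Hence
$$
\Pr(\bar Z>v)\le\mathbb E(1-u^2)^\nu=(1-pu^2)^n\le e^{-npu^2}.\qquad∎
$$

For $i\in\mathcal J_j$, the statistics $\hat q_i$ and $\hat y_i$ estimate $q_i=q_i(\mathcal J_j)$ and $y_i=w_iq_i$. Define the largest sampling error
$$
D=\max_{i\in[N]}\ \max\big(|\hat q_i-q_i|,\ \tfrac12|\hat y_i-y_i|\big).
$$

**Lemma A.2 (Lipschitz estimate).** *On every outcome, $|\hat R(S)-R(S)|\le|S|\,HD$ for all $S\in\mathcal S'$.*

*Proof.* Give $\mathbb R^2$ the seminorm $\|(u,v)\|=K_g|u|+|v|$. Let $\beta_i=\lambda a_iw_i$, so that $R(S)=g(A(S))\sum_{i\in S}\beta_i-\kappa C(S)$ and $|\sum_{i\in S}\beta_i|\le\lambda A(S)$. Since $g\le1$ and $A(S),\hat A(S)\in[0,n_Ba_{\max}]$,
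$$
\begin{aligned}
|\hat R(S)-R(S)|&\le\Big|\sum_{i\in S}(\hat\beta_i-\beta_i)\Big|+\lambda A(S)\,\big|g(\hat A(S))-g(A(S))\big|\\
&\le\sum_{i\in S}\big\|(\lambda\hat a_i,\hat\beta_i)-(\lambda a_i,\beta_i)\big\|.
\end{aligned}
$$

Fix $i\in\mathcal J_j$, and write $z=(q_i,y_i)$, $\hat z=(\hat q_i,\hat y_i)$ and $Q_j=Q(\mathcal J_j)$. By (3), the true pair $(\lambda a_i,\beta_i)$ equals $\varphi(Q_j)z$. The estimated pair equals $\varphi(\hat Q_j)\hat z$ before $\hat a_i$ is clipped, and clipping cannot increase its error.

The function $\varphi$ is at most $1/g_s$. It is also $L_{1/g}/(\lambda\gamma_s)$-Lipschitz, being a composition of maps with Lipschitz constants $1/\lambda$, $1$, $1/\gamma_s$ and $L_{1/g}$. Since $|\hat Q_j-Q_j|\le sD$ and $z\in[-1,1]^2$, the $i$-th summand is at most
$$
\varphi(\hat Q_j)\,\|\hat z-z\|+|\varphi(\hat Q_j)-\varphi(Q_j)|\,\|z\|
\ \le\ \frac{\|(D,2D)\|}{g_s}+\frac{L_{1/g}\,sD}{\lambda\gamma_s}\,\|(1,1)\|\ =\ HD.\qquad∎
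$$

*Proof of Theorem 2.* *Before commitment.* Changing batches takes at most $2s\le m$ edits. Every file played is contained in a batch or in $\hat S$, so it is feasible. Exploration takes $Jn\le J(n_0+L)$ sessions, and the move to $\hat S$ takes at most $L\lceil(s+n_B)/m\rceil$. Charging $\Delta_{\max}$ to each of these sessions gives the first two terms of (4).

*After commitment.* Let the policy run past $T$ if necessary, so that $\hat S$ and $D$ are defined. Since $\hat R(\hat S)\ge\hat R(S^\star)$, Lemma A.2 shows that each of the at most $T$ remaining sessions loses
$$
R(S^\star)-R(\hat S)\le2n_BHD .
$$
The exploration schedule is deterministic, so Lemma A.1 applies to the $n$ sessions of each batch. For $\hat q_i$, use the variables $F_{i,t}$, kept when $\xi_{i,t}=1$. For $\hat y_i$, use the variables $(1+\xi_{i,t}F_{i,t}X_{i,t})/2$, which have mean $(1+y_i)/2$ and are all kept. A union bound over these $2N$ averages gives $\Pr(n_0p_{\min}D^2>v)\le4Ne^{-v}$ for all $v>0$. Therefore
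$$
n_0p_{\min}(\mathbb ED)^2\le\mathbb E\big[n_0p_{\min}D^2\big]\le\int_0^\infty\min(1,4Ne^{-v})\,dv=\ln(4eN).
$$
Thus $2n_BTH\,\mathbb ED$ is at most the last term of (4). ∎

*Proof of Theorem 3.* *Instances.* Choose $p\in(0,1]$ and $\theta,a>0$ with $\theta g(a)<1$. Then choose $c\in(0,B]$ so small that $\Delta>0$. Give all instructions these parameters, a common sighting rate, and no harm. In instance $j$, instruction $j$ has constant gain $1$ and all others have gain $0$. Then
$$
R(S)=p\theta g(|S|a)\,\mathbf 1\{j\in S\}-\kappa c|S| .
$$
So $\{j\}$ is the optimum, with value $\Delta$. Files without $j$ have value at most $0$, and feasible files have value at least $-\kappa B$.

*Counting.* Fix all randomness in advance: the policy's seed, the relevance and sighting draws, and uniform variables $U_{i,t}$ that determine $F_{i,t}=\mathbf 1\{U_{i,t}\le q_i(S_t)\}$. Run the policy with all gains equal to zero. List the instructions in the order in which they are first loaded, breaking ties arbitrarily and putting those never loaded last.

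If $j$ has $k$ predecessors in this list, it is absent throughout the first $\lfloor k/m\rfloor\le n_m$ epochs, which allow at most $k$ additions. The same holds in instance $j$, because the two runs agree until $j$ is first loaded. Summing over $j$ and averaging over the fixed randomness gives
$$
\sum_{j=1}^N\mathrm{Reg}_T(j)\ge\Delta L\sum_{k=0}^{N-1}\lfloor k/m\rfloor\ge\frac{\Delta LN}{2}(n_m-1).
$$
For the last step, pair $k$ with $N-1-k$. The two floors sum to an integer that is at least $(N-1-2(m-1))/m>n_m-2$, hence at least $n_m-1$.

The maximum over $j$ is at least the average. Finally, $N\ge4m$ gives $n_m-1>N/m-2\ge N/(2m)$. ∎
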